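# Multi-stage Bayesian Distributionally Robust Optimization: The Exact Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian distributionally robust optimization (Bayesian-DRO) surrounds each member of a parametric family with a Kullback-Leibler ball of radius $\epsilon$ and averages the worst-case costs over the posterior. We study its multi-stage form, in which decisions determine which data are seen and those data may themselves violate the model. For communicating Markov decision processes over $T$ periods, we show that the optimal robust cost exceeds the nominal full-information cost by $(\mathfrak C+o(1))\sqrt\epsilon$ per period, and we identify $\mathfrak C$ as the value of a convex program. This holds whenever $\epsilon\to0$ and $T\epsilon$ stays away from zero, for every prior under which the optimal recurrent behavior is almost surely unique. The program couples the mean-variance trade-off of static DRO with a weighted form of the Graves-Lai exploration problem. The exploration it prescribes has length of order $T\sqrt\epsilon$ instead of $\ln T$. For repeated decisions from an arbitrary set, we also obtain a one-period formula that covers fixed and vanishing radii together.

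## 1 Introduction

A controller observes a state $s_t$, takes an action $x_t$, and then sees a random outcome $\xi_t$, which determines the cost and the next state. The aim is to solve
$$
\min_\pi\ \mathbb E\,[Y_T/T],\qquad Y_T:=\sum_{t=1}^TG(s_t,x_t,\xi_t),\tag{1.1}
$$
over policies $\pi$. The law of the outcomes is unknown. It is modeled by a family $P_\theta$, $\theta\in\Theta$, and past data are summarized by a distribution $p$ on $\Theta$. The family may be wrong.

For a single decision, Shapiro, Zhou and Lin [20] proposed the Bayesian-DRO problem
$$
\min_x\ \mathbb E_p\Big[\sup_{D_{KL}(Q\|P_\theta)\le\epsilon}\mathbb E_Q[G(x,\xi)]\Big].\tag{1.2}
$$
They observed that, for small $\epsilon$, the supremum is close to the mean plus $\sqrt{2\epsilon}$ standard deviations. They named the extension to stochastic control and Markov decision processes (MDPs) as future work.

That extension has a new difficulty. The controller learns while acting, so a small departure from the model can teach the wrong lesson. If the controller then abandons the actions that would expose the mistake, the loss persists. Robustness and exploration therefore have to be optimized together.

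Let $V_T(\epsilon)$ be the optimal value when (1.2) is applied to the whole trajectory, with radius $\epsilon$ per period. Let $v(\theta)$ be the optimal average cost when $P_\theta$ is known and correct. Our main result, Theorem 3.1, is
$$
V_T(\epsilon)=\mathbb E_p[v]+(\mathfrak C+o(1))\sqrt\epsilon,\qquad
\mathfrak C:=\inf_{b:\Theta\to(0,\infty)}\mathbb E_p\Big[\frac1b+\frac{b\sigma^2}2+\Gamma_b\Big].\tag{1.3}
$$
Here $\sigma^2(\theta)$ is the long-run variance of the cost under optimal control, and $\Gamma_b(\theta)$ is the value of the linear program (2.4). The lower bound covers all randomized, history-dependent policies, and we construct a matching deterministic policy. Without the term $\Gamma_b$, the constant would be $\sqrt2\,\mathbb E_p[\sigma]$, as in [20]. Theorem 3.2 complements this result for problems with one state, allowing any decision set and also a fixed radius.

The sensitivity analysis of (1.2) has been developed further by Gotoh, Lim and Kim [9]. Multi-stage Bayesian formulations include nested risk measures [16] and Bayesian control with exogenous noise [17]. These do not determine the cost of learning from data that violate the model. Relative entropy constraints on trajectories are classical when the reference model is known [11, 18].

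For correct models, the sharp cost of learning is logarithmic in $T$. This theory runs from Lai and Robbins [15], through Agrawal, Teneketzis and Anantharam [1] and Graves and Lai [10], to Boone's result for communicating MDPs [4]. The works closest to ours concern bandits. Fan and Glynn [6] showed that policies attaining the logarithmic bound are fragile under misspecification. Simchi-Levi, Zheng and Zhu [21, 22] found the optimal orders in the trade-off between expected regret and its tail. To our knowledge, no sharp constant for the robust problem was known, even with two actions.

Section 2 formulates the problem and defines the constant. Section 3 proves the two theorems and discusses the choice of radius. Section 4 solves two examples, and Section 5 lists what remains open.

## 2 Multi-stage Bayesian distributionally robust optimization

There are finitely many state-action pairs $z=(s,x)$, and the initial state is fixed. Under the model $\theta$, the outcome at $z$ has law $P_\theta(\cdot|z)$ on a Borel space $\Xi$. The cost is $G(z,\xi)$ and the next state is $F(z,\xi)$. The distribution $p$ is any Borel probability measure on $\Theta$. Policies may depend on $T$, $\epsilon$ and $p$.

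**Assumption 2.1.**

1. The set $\Theta$ is compact metric, and $\theta\mapsto(P_\theta(\cdot|z))_z$ is one-to-one and continuous in total variation.
2. For some $t_0>0$, $\sup_{\theta,z}\int e^{t_0|G(z,\xi)|}P_\theta(d\xi|z)<\infty$.
3. The set of possible successors of each $z$ does not depend on $\theta$. Each state can be reached from each other state under some policy.

Positive densities that are continuous in $\theta$, as in [20], give the continuity in item 1 and the common successors in item 3. Neither differentiability nor bounded likelihood ratios are needed.

A *class* is a set $R=\{(s,\phi(s)):s\in S_R\}$, where $\phi$ is a deterministic stationary policy and $S_R$ is one of its recurrent classes. The finite collection of classes does not depend on $\theta$. We may choose $\phi$ outside $S_R$ so that $S_R$ is reached from every state. Following this policy for $L$ periods is called a *run* of $R$ of length $L$. If there is one state, the classes are just the actions.

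Let $m_R^\theta$ be the stationary law on $R$, and write $\langle\psi\rangle_R^\theta$ for the stationary mean of a function $\psi(z,\xi)$. Put
$$
g_R(\theta):=\langle G\rangle_R^\theta,\qquad v:=\min_Rg_R,\qquad \Delta_R:=g_R-v,
$$
$$
I_R(\theta,\theta'):=\sum_zm_R^\theta(z)\,D_{KL}\big(P_\theta(\cdot|z)\,\|\,P_{\theta'}(\cdot|z)\big),
$$
with the convention $0\cdot\infty=0$. The Poisson equation gives a function $h_R$ such that
$$
Z_R:=G(z,\xi)+h_R(F(z,\xi))-h_R(s)-g_R(\theta)
$$
has conditional mean zero throughout a run. Set $\sigma_R^2(\theta):=\langle Z_R^2\rangle_R^\theta$. The quantities $g_R$, $\sigma_R^2$ and the normalized $h_R$ are continuous in $\theta$. The function $I_R(\theta,\cdot)$ is lower semicontinuous.

Call $\theta$ *regular* if exactly one class $R^*(\theta)$ attains $v(\theta)$. In that case write $\sigma^2(\theta):=\sigma^2_{R^*}(\theta)$ and $\gamma(\theta):=\min_{R\ne R^*}\Delta_R(\theta)$.

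**Assumption 2.2.** Under $p$, almost every $\theta$ is regular.

We use two standard facts (cf. [19, Chapters 8 and 9]).

* Every nonnegative vector on the pairs that satisfies the stationary balance equations is a nonnegative combination of the $m_R^\theta$. Indeed, its support contains a class, so one can subtract a multiple of that class's law and repeat. Applying this to the uniformly random policy shows that every pair belongs to a class.
* The average-cost optimality equation gives $h_\theta$ such that $Z_\theta:=G+h_\theta(F)-h_\theta(s)-v(\theta)$ has conditional mean $d_\theta(z)\ge0$ at every pair. Minimal expected hitting times are uniformly bounded, so $h_\theta$ can be taken uniformly bounded. We have $\Delta_R=\sum_zm_R^\theta(z)d_\theta(z)$. Hence $d_\theta=0$ and $Z_\theta=Z_R$ almost surely on an optimal class $R$.

### 2.1 Construction of the ambiguity set

An *environment* $Q$ specifies the law $Q_t$ of each outcome given the history and the current action. For a fixed policy, the KL divergence between the trajectory laws under $Q$ and under $\theta$ is
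$$
D(Q\|\theta)=\mathbb E_Q\sum_{t=1}^TD_{KL}\big(Q_t\,\|\,P_\theta(\cdot|z_t)\big).
$$
Let $\mathfrak M^\theta:=\{Q:D(Q\|\theta)\le T\epsilon\}$. This set contains every environment that is within $\epsilon$ of $P_\theta$ in each period. It also allows the error to be distributed unevenly. The multi-stage Bayesian-DRO problem is
$$
V_T(\epsilon):=\inf_\pi\ \mathbb E_p\Big[\sup_{Q\in\mathfrak M^\theta}\mathbb E_Q[Y_T/T]\Big].\tag{2.1}
$$

For a given policy, define its *robust regret* and a penalized version by
$$
W(\theta):=\sup_{Q\in\mathfrak M^\theta}\mathbb E_QY_T-Tv(\theta),\qquad
J(\theta,\beta):=\sup_Q\Big\{\mathbb E_QY_T-Tv(\theta)-\frac{D(Q\|\theta)}\beta\Big\},
$$
where the second supremum is over environments of finite divergence. The trajectory laws that environments can induce form a convex set. On this set the divergence is convex and vanishes at the model. Lagrange duality and the Donsker-Varadhan inequality therefore give
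$$
W(\theta)=\inf_{\beta>0}\Big\{\frac{T\epsilon}\beta+J(\theta,\beta)\Big\},\qquad
J(\theta,\beta)\le\frac1\beta\ln\mathbb E_\theta e^{\beta(Y_T-Tv(\theta))}.\tag{2.2}
$$

Applying the Gibbs variational formula backward in time shows that $J$ is Borel in $\theta$. Since $J$ is nondecreasing in $\beta$, rational $\beta$ suffice in (2.2). Thus $W$ is Borel, and a nearly optimal $\beta$ can be chosen measurably. Summing $Z_\theta$ along the trajectory also gives
$$
\min\{W(\theta),J(\theta,\beta)\}\ \ge\ \mathbb E_\theta Y_T-Tv(\theta)\ \ge\ -C.\tag{2.3}
$$
Here and below, $C$ denotes a constant depending only on the model.

### 2.2 Robustness and exploration

For regular $\theta$, let
$$
\mathcal A(\theta):=\{\theta'\in\Theta:\ I_{R^*(\theta)}(\theta,\theta')=0,\ v(\theta')<v(\theta)\}.
$$
These are the models that look like $\theta$ under its optimal behavior but offer something better. For a Borel function $b>0$, define
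$$
\Gamma_b(\theta):=\inf_{\eta\ge0}\Big\{\eta\cdot\Delta(\theta):\ \eta\cdot I(\theta,\theta')\ge b(\theta')\big(v(\theta)-v(\theta')\big)\ \text{ for all }\theta'\in\mathcal A(\theta)\Big\},\tag{2.4}
$$
where the dot denotes summation over classes. Rational $\eta$ suffice, so $\Gamma_b$ is universally measurable by the projection theorem. The infimum defining $\mathfrak C$ in (1.3) is over Borel $b$.

Under $\theta$, the controller will explore the class $R$ for about $\eta_RT\sqrt\epsilon$ periods. The number $b(\theta')$ measures how well $\theta'$ is protected against being mistaken for another model. Raising it lowers the term $1/b$ at $\theta'$, but requires more exploration at other parameters. In the Graves-Lai program [10], the right side of each constraint is $1$. In (2.4) it is proportional to the loss that the mistake would cause.

## 3 Analysis

In Sections 3.1-3.3, Assumptions 2.1 and 2.2 are in force. Limits are taken along any sequence of pairs $(T,\epsilon)$ such that
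$$
\epsilon\to0,\qquad T\epsilon\ge B_0>0.\tag{3.1}
$$
Constants may also depend on $B_0$. We write
$$
r:=\sqrt\epsilon,\qquad n:=Tr,\qquad B:=T\epsilon=nr.
$$
Then $n\to\infty$, $n=o(T)$ and $B=o(n)$. Also, $(V_T(\epsilon)-\mathbb E_pv)/r=\inf_\pi\mathbb E_pW/n$.

### 3.1 Preliminary estimates

**Lemma 3.1.** *There is $t_1\in(0,1]$ such that, for all $\theta$, all initial states and $|t|\le t_1$, the cost $Y_L$ of a run of $R$ satisfies*
$$
\ln\mathbb E_\theta e^{t(Y_L-Lg_R(\theta))}\le L\big(\tfrac12t^2\sigma_R^2(\theta)+C|t|^3\big)+C|t|.
$$
*In particular, the left side is at most $C_0(Lt^2+|t|)$ for a constant $C_0$. The same holds with a bounded function $\psi$ in place of $G$, with constants depending on $\psi$.*

*Proof.* Solve a second Poisson equation, $\mathbb E_\theta[Z_R^2+k(s')-k(s)\,|\,s]=\sigma_R^2$, where $s'$ is the next state. The functions $h_R$ and $k$ are bounded uniformly in $\theta$. A Taylor expansion, justified by the exponential moment assumption, gives
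$$
\mathbb E_\theta\big[e^{tZ_R+t^2(k(s')-k(s))/2}\,\big|\,s\big]=1+\tfrac12t^2\sigma_R^2+O(|t|^3).
$$
Apply this in each period of the run. The terms involving $h_R$ and $k$ telescope. ∎

The next lemma shows that $\Gamma_b$, unlike the Graves-Lai constant, stays bounded when the gaps $\Delta_R$ become small.

**Lemma 3.2.** *For each regular $\theta$ there is $\eta^0\ge0$ with $\eta^0\cdot\Delta(\theta)\le C$ and*
$$
\eta^0\cdot I(\theta,\theta')\ge\max\{v(\theta)-v(\theta'),\ \gamma(\theta)/4\}\quad\text{for all }\theta'\in\mathcal A(\theta).
$$
*Consequently $\Gamma_b\le C\sup b$, $\Gamma_{b+\delta}\le\Gamma_b+C\delta$ for $\delta>0$, and $\mathfrak C<\infty$.*

*Proof.* Apply the Donsker-Varadhan inequality and Lemma 3.1 to a run started in $S_R$, and let its length tend to infinity. This gives
$$
t\,|g_R(\theta)-g_R(\theta')|\le I_R(\theta,\theta')+C_0t^2,\qquad 0\le t\le t_1.
$$
Since $g_R$ is bounded, there is a constant $C_1$ with $(g_R(\theta)-g_R(\theta'))^2\le C_1I_R(\theta,\theta')$.

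Set $\eta^0_R=C_1/(4\Delta_R(\theta))$ for $R\ne R^*(\theta)$, and $\eta^0_{R^*}=0$. Take $\theta'\in\mathcal A(\theta)$, put $y=v(\theta)-v(\theta')$, and let $R$ be optimal for $\theta'$. Then $R\neq R^*$, because $g_{R^*}(\theta')=v(\theta)>v(\theta')$. Therefore
$$
\eta^0_RI_R(\theta,\theta')\ge\frac{(\Delta_R(\theta)+y)^2}{4\Delta_R(\theta)}\ge\max\{y,\Delta_R(\theta)/4\}.\qquad\blacksquare
$$

### 3.2 A lower bound for all policies

The idea is to let the policy supply its own function $b$, through its Lagrange multipliers in (2.2). We then show that its amounts of exploration are almost feasible in (2.4).

**Proposition 3.1.** *Every sequence of policies satisfies $\liminf\mathbb E_pW/n\ge\mathfrak C$.*

*Proof.* Pass to a subsequence attaining the lower limit. We may assume that $\mathbb E_pW/n$ is bounded along it. Fix $\delta\in(0,1)$. Take a nearly optimal $\beta$ in (2.2) and truncate it at $r/\delta$. This gives a Borel function $b:\Theta\to(0,1/\delta]$, depending on $(T,\epsilon)$, such that
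$$
\frac n{b(\theta)}+J(\theta)\le W(\theta)+2\delta n,\qquad J(\theta):=J(\theta,rb(\theta)).\tag{3.2}
$$
For $H>1$, let $\Theta'$ be the set of regular $\theta$ with $\gamma(\theta)\ge1/H$ and $J(\theta)\le Hn$. By (2.3), Markov's inequality and Assumption 2.2,
$$
\lim_{H\to\infty}\limsup\,p(\Theta\setminus\Theta')=0.\tag{3.3}
$$
For fixed $\delta$ and $H$, all error terms below are uniform over $\Theta'$.

*A tilted environment.* Fix $\theta\in\Theta'$ and put $\beta=rb(\theta)$. Let $Q(d\xi|z)$ be proportional to $e^{\beta Z_\theta}P_\theta(d\xi|z)$ for $z\in R^*=R^*(\theta)$, and equal to $P_\theta(d\xi|z)$ otherwise. This changes each transition probability by a factor $1+O(r)$. Hence the stationary laws of $Q$ satisfy $m_R^Q(z)=(1+O(r))m_R^\theta(z)$.

Let $N(z)$ be the expected number of visits to $z$ under $Q$. Extend the trajectory by steering back to the initial state, which takes bounded expected time. The expected counts of the extended trajectory satisfy the balance equations of $Q$. Thus there is $\eta\ge0$ such that
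$$
0\le n\sum_R\eta_Rm_R^Q(z)-N(z)\le C\quad\text{for all }z.\tag{3.4}
$$

*The objective.* Summing $Z_\theta$ along the trajectory gives
$$
\mathbb E_QY_T-Tv(\theta)=\sum_zN(z)\,\mathbb E_Q[Z_\theta|z]+O(1).\tag{3.5}
$$
At $z\in R^*$, the one-period divergence of $Q$ from $P_\theta$ is $\beta\mathbb E_Q[Z_\theta|z]-\ln\mathbb E_\theta[e^{\beta Z_\theta}|z]$. Using $Q$ in the definition of $J(\theta)$, we obtain
$$
J(\theta)\ge\sum_zN(z)d_\theta(z)+\sum_{z\in R^*}N(z)\,\frac1\beta\ln\mathbb E_\theta[e^{\beta Z_\theta}|z]-C.
$$
Both sums are nonnegative. By (3.4), the first equals $(1+O(r))\,n\,\eta\cdot\Delta(\theta)+O(1)$. As $\theta\in\Theta'$, it follows that $\eta_R=O(1)$ for $R\ne R^*$. Consequently $N(z)/T=m^\theta_{R^*}(z)+o(1)$, and the second sum equals $T\beta\sigma^2(\theta)/2+o(n)$. Thus
$$
J(\theta)/n\ge\eta\cdot\Delta(\theta)+\tfrac12b(\theta)\sigma^2(\theta)-o(1).\tag{3.6}
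$$

*The constraints.* Let $\theta'\in\mathcal A(\theta)\cap\Theta'$. The models $\theta$ and $\theta'$ agree on $R^*$, so (3.4) yields
$$
D(Q\|\theta')\le O(Tr^2)+(1+O(r))\,n\,\eta\cdot I(\theta,\theta').
$$
Every conditional mean in (3.5) is nonnegative, so $\mathbb E_QY_T\ge Tv(\theta)-C$. Using the same $Q$ in the definition of $J(\theta')$ gives
$$
rb(\theta')\big[T(v(\theta)-v(\theta'))-C-Hn\big]\le D(Q\|\theta').
$$
Divide by $n$ and recall that $b$ and $v$ are bounded. The result is
$$
b(\theta')\big(v(\theta)-v(\theta')\big)\le\eta\cdot I(\theta,\theta')+o(1).\tag{3.7}
$$

*Restoring feasibility.* Let $\tilde b=b$ on $\Theta'$ and $\tilde b=\delta$ elsewhere. Far enough along the sequence, $\eta+\delta\eta^0$ is feasible for $\Gamma_{\tilde b}(\theta)$. For $\theta'\in\Theta'$, the added information is at least $\delta/(4H)$ by Lemma 3.2, and this absorbs the error in (3.7). For $\theta'\notin\Theta'$, the vector $\delta\eta^0$ meets the constraint by itself.

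By (3.2) and (3.6), on $\Theta'$ we have
$$
1/\tilde b+\tilde b\sigma^2/2+\Gamma_{\tilde b}\le W/n+C\delta+o(1).
$$
At all other regular points the left side is at most $C/\delta$. Integrating and using (2.3),
$$
\mathfrak C\le\mathbb E_pW/n+C\delta+(C/\delta)\,p(\Theta\setminus\Theta')+o(1).
$$
Pass to the limit, let $H\to\infty$ using (3.3), and then let $\delta\to0$. ∎

### 3.3 An asymptotically optimal policy

Our policy estimates the model, verifies the estimate, and then commits. This pattern goes back to sequential experimental design [5, 12].

Committing is unsafe near parameters at which two classes tie. We therefore first construct a safeguard with the right order of regret at every $\theta$. It is an elimination rule whose tolerances are inversely proportional to the sample size, an idea taken from [21].

**Lemma 3.3.** *For each $M\ge1$ there is a constant $C_M$ with the following property. Far enough along (3.1), there is a policy such that*
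$$
\ln\mathbb E_\theta e^{\beta(Y_{T'}-T'v(\theta))}\le C_MB
$$
*for all $\theta$, all initial states, all $T'\le T$ and all $0<\beta\le Mr$.*

*Proof.* Choose $w\ge2C_0t_1$ larger than every $\Delta_R(\theta)$. Put
$$
L_0=\lceil64Mn/t_1\rceil,\qquad L_i=2^iL_0,\qquad w_i=2^{-i}w.
$$
In phase $i=0,1,\dots$, run each surviving class for $L_i$ periods and record its average cost $\hat g_{R,i}$. Then discard every class whose average exceeds the smallest one by more than $4w_i$. Let $u$ be the maximum of $(|\hat g_{R,i}-g_R(\theta)|-w_i)_+$ over completed runs, with $u=0$ if there are none.

As long as $w_i\ge u$, the errors in phase $i$ are at most $2w_i$. The optimal classes then survive, and each survivor has $\Delta_R\le8w_i$. Hence a class used in phase $i$ satisfies $\Delta_R\le16\max\{w_i,u\}$. A class last used in phase $i$ occupies at most $2L_i$ periods in total. If $\Lambda$ denotes the sum over periods of the gap of the class in use, then
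$$
\Lambda\le CL_0+16uT.\tag{3.8}
$$

Chernoff's bound and Lemma 3.1, with $t=2^{-i}t_1$, show that a given run in phase $i$ has error above $w_i+y$ with probability at most $C\exp\{-t_1L_0(w_i/2+y)\}$. Only phases with $L_i\le T$ matter. For these, $L_0w_i=wL_0^2/L_i\ge wB_0$, and this quantity doubles when $i$ decreases by one. Summing over the runs gives
$$
\mathbb P_\theta(u>y)\le Ce^{-64Mny},\qquad y\ge0.
$$
Since $32\beta T\le32Mn$, inequality (3.8) implies $\mathbb E_\theta e^{2\beta\Lambda}\le Ce^{CM^2B}$.

Finally, $Y_{T'}-T'v(\theta)-\Lambda$ is the sum of the martingale increments $Z_R$ and one bounded term per run. There are $O(\ln(1/r))$ runs. The exponential moment of this difference at $2\beta$ is therefore at most $e^{CM^2B+o(1)}$. The Cauchy-Schwarz inequality and $B\ge B_0$ finish the proof. ∎

**Lemma 3.4.** *Let $b>0$ be bounded and upper semicontinuous, let $\vartheta$ be regular with optimal class $R^*$, and let $\delta>0$. For every sufficiently small open neighborhood $U'$ of $\vartheta$, there are an open neighborhood $U\subset U'$ of $\vartheta$, a vector $\eta>0$, a constant $c>0$, and a test based on one run of each class $R$ of length $\lceil n\eta_R\rceil$, with the following properties for large $n$ and every initial state.*

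* *(a) For $\theta\in U'$, the class $R^*$ is optimal and $\eta\cdot\Delta(\theta)\le\Gamma_b(\vartheta)+\delta$.*
* *(b) For $\theta\in U$, the test rejects with probability at most $e^{-cn}$.*
* *(c) For $\theta\notin U'$, the test accepts with probability at most $\exp\{-n(b(\theta)\Delta_{R^*}(\theta)+c)\}$.*

*Proof.* Take a nearly optimal vector in (2.4) and increase each coordinate slightly, keeping $\eta\cdot\Delta(\vartheta)<\Gamma_b(\vartheta)+\delta$. By continuity, (a) holds for small $U'$, whatever the value of $\eta_{R^*}$.

We claim that increasing $\eta_{R^*}$ ensures
$$
\eta\cdot I(\vartheta,\theta)>b(\theta)\Delta_{R^*}(\theta)\quad\text{for all }\theta\notin U'.\tag{3.9}
$$
If $I_{R^*}(\vartheta,\theta)=0$, then $\Delta_{R^*}(\theta)=v(\vartheta)-v(\theta)$. The inequality follows from feasibility and the slight increase, because $\theta\ne\vartheta$ makes some $I_R$ positive. If $I_{R^*}(\vartheta,\theta)>0$, it holds for large $\eta_{R^*}$. The set where it holds is open and grows with $\eta_{R^*}$. Compactness of $\Theta\setminus U'$ proves the claim.

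For each $\theta\notin U'$, the variational formula for KL divergence and (3.9) provide a bounded function $\psi$ and numbers $a$ and $c>0$ such that
$$
\max_z\mathbb E_\theta[e^\psi|z]<1,\qquad b(\theta)\Delta_{R^*}(\theta)+c<a<\sum_R\eta_R\langle\psi\rangle_R^\vartheta.
$$
These inequalities persist in a neighborhood of $\theta$. Finitely many pairs $(\psi_i,a_i)$, with a common $c$, therefore serve all $\theta\notin U'$.

Accept if, for every $i$, the sum of $\psi_i(z_t,\xi_t)$ over the runs is at least $na_i$. If the pair $i$ serves $\theta$, the exponential of this sum has mean at most one under $\theta$. Markov's inequality gives (c).

On a small neighborhood $U$ of $\vartheta$, each $\sum_R\eta_R\langle\psi_i\rangle_R^\theta$ exceeds $a_i$ by a fixed margin. Lemma 3.1 then gives (b), after decreasing $c$. ∎

**Proposition 3.2.** *For every $\zeta>0$ there are deterministic policies with $\limsup\mathbb E_pW/n\le\mathfrak C+\zeta$.*

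*Proof.* Fix $\delta\in(0,1)$. By truncating a nearly optimal function, choose a Borel $b_0\le1/\delta$ whose objective in (1.3) is at most $\mathfrak C+2\delta$. Lusin's theorem gives a compact set $\Theta_0$ of regular points, with $p(\Theta\setminus\Theta_0)$ as small as we wish, on which $b_0$ and $\Gamma_{b_0}$ are continuous. Put
$$
b:=\delta+b_0\mathbf 1_{\Theta_0}.
$$
This function is upper semicontinuous and at most $M:=2/\delta$. By Lemma 3.2, $\Gamma_b\le\Gamma_{b_0}+C\delta$.

Apply Lemma 3.4 at every point of $\Theta_0$ and use compactness. We obtain finitely many tests, with associated objects $U_j\subset U_j'$, $\eta^j$ and $R_j$, and compact sets $\Theta_j\subset U_j$, $j\ge1$, that cover $\Theta_0$. Taking the neighborhoods small enough, we have for $\theta\in U_j'$
$$
\eta^j\cdot\Delta(\theta)\le
\begin{cases}\Gamma_{b_0}(\theta)+C\delta,&\theta\in\Theta_0,\\ C/\delta,&\theta\notin\Theta_0.\end{cases}\tag{3.10}
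$$

Any two distinct parameters are separated by a stationary mean $\langle\psi\rangle_R^\theta$ with bounded $\psi$, because every pair lies in a class. By compactness, there are a finite vector $\Psi(\theta)$ of such means and $c_0>0$ such that $\Psi(\Theta_j)$ and $\Psi(\Theta\setminus U_j)$ are more than $2c_0$ apart for every $j$.

The policy proceeds as follows.

1. *Estimate.* Run each class for $\lceil\delta n\rceil$ periods and form the empirical counterpart $\hat\Psi$ of $\Psi$. Select the first $j$ for which $\hat\Psi$ is within $c_0$ of $\Psi(\Theta_j)$, if there is one.
2. *Verify.* If $j$ was selected, carry out test $j$ with new runs.
3. *Commit.* If the test accepts, run $R_j$ until time $T$. If it rejects, or no index was selected, use the safeguard of Lemma 3.3 until time $T$.

By Lemma 3.1, $\|\hat\Psi-\Psi(\theta)\|\le c_0$ except with probability $e^{-cn}$, after decreasing $c$ if necessary. When this inequality holds, any selected $j$ satisfies $\theta\in U_j$. If also $\theta\in\Theta_0$, some $j$ is selected.

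Fix $\theta$ and put $\beta=rb(\theta)$. We bound $\mathbb E_\theta e^{\beta(Y_T-Tv(\theta))}$, with error terms uniform in $\theta$. Steps 1 and 2 last $O(n)$ periods. Let $Y'$ be the sum of $G-v(\theta)$ over these periods. For each fixed $q>1$ and each event $E$, Lemma 3.1 and Hölder's inequality give
$$
\mathbb E_\theta[e^{\beta Y'}\mathbf 1_E]\le e^{O(B)}\,\mathbb P_\theta(E)^{1-1/q}.\tag{3.11}
$$

*Wrong commitments.* Suppose that an index $j$ with $\theta\notin U_j'$ is selected and accepted. Given the past, Step 3 contributes a factor of at most
$$
\exp\{\beta T\Delta_{R_j}(\theta)+O(B)\}=\exp\{nb(\theta)\Delta_{R_j}(\theta)+O(B)\}.
$$
Combine this with Lemma 3.4(c) and (3.11), taking $q$ large. The contribution of the event is at most $e^{-cn/2+O(B)}=o(1)$.

*Unlikely uses of the safeguard.* Selecting and then rejecting an index with $\theta\notin U_j'$ has probability at most $e^{-cn}$. For $\theta\in\Theta_0$, the probability of using the safeguard at all is at most $2e^{-cn}$. By Lemma 3.3 and (3.11), these events also contribute $o(1)$.

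*The main term.* Let $E$ be the event that no index with $\theta\notin U_j'$ is selected. Applying Lemma 3.1 to the successive runs gives
$$
\mathbb E_\theta[e^{\beta Y'}\mathbf 1_E]\le\exp\Big\{\beta n\Big(C\delta+\max_{j:\,\theta\in U_j'}\eta^j\cdot\Delta(\theta)\Big)+o(B)\Big\},
$$
where an empty maximum is zero. A commitment on $E$ is to an optimal class $R_j$. It contributes a further factor of at most $\exp\{\beta nb(\theta)\sigma_{R_j}^2(\theta)/2+o(B)\}$.

Now use (2.2) and (3.10), noting that $B\ge B_0$ and $B/\beta=n/b(\theta)\le n/\delta$. For $\theta\in\Theta_0$ we obtain
$$
W(\theta)/n\le\frac1{b_0(\theta)}+\frac{b_0(\theta)\sigma^2(\theta)}2+\Gamma_{b_0}(\theta)+C\delta+o(1).
$$
For $\theta\notin\Theta_0$, the safeguard may also be used on $E$. Lemma 3.3 and (3.10) then give $W(\theta)/n\le C_\delta+o(1)$, where $C_\delta$ does not depend on $\Theta_0$. Choose $\Theta_0$ so that $C_\delta\,p(\Theta\setminus\Theta_0)\le\delta$. Integration yields $\limsup\mathbb E_pW/n\le\mathfrak C+C\delta$. ∎

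The two propositions give the main result.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Along any sequence with $\epsilon\to0$ and $T\epsilon$ bounded away from zero,*
$$
\lim\frac{V_T(\epsilon)-\mathbb E_p[v]}{\sqrt\epsilon}
=\inf_{b>0}\ \mathbb E_p\Big[\frac1b+\frac{b\sigma^2}2+\Gamma_b\Big].
$$

**Remark 3.1.** At one extreme, the theorem covers $\epsilon=B/T$ with $B$ fixed. The misspecification is then too small for any test to detect consistently, and the optimal total robust regret is $(\mathfrak C+o(1))\sqrt{BT}$. At the other extreme, a diagonal argument shows that $\liminf_TV_T(\epsilon)$ and $\limsup_TV_T(\epsilon)$ both equal $\mathbb E_pv+\mathfrak C\sqrt\epsilon+o(\sqrt\epsilon)$ as $\epsilon\to0$.

### 3.4 General decision sets and fixed radius

We now allow a continuum of decisions, as in [20], and no longer require a small radius. The following assumption replaces Assumptions 2.1 and 2.2.

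**Assumption 3.1.** There is one state, the decision set $\mathcal X$ is a Borel space, and $0\le G\le1$. The set $\Theta\subset\mathbb R^k$ is compact. Each $P_\theta(\cdot|x)$ has a jointly Borel density $f_\theta(\xi|x)$ with respect to a probability kernel $\nu_x$. The function $\ln f_\theta$ is bounded in absolute value by $K$ and is $K$-Lipschitz in $\theta$.

This includes episodic problems, where $x$ is a policy for one episode and $\xi$ is its trajectory. Put $v(\theta):=\inf_x\mathbb E_\theta[G|x]$. Formula (2.2) remains valid.

Given Borel functions $\beta>0$ and $c$ on $\Theta$, and a finitely supported probability measure $\mu$ on $\Theta$, let
$$
\rho(\mu,x):=\int\exp\Big\{\mathbb E_\mu\big[\ln f_\theta(\xi|x)+\beta(\theta)(G(x,\xi)-c(\theta))\big]\Big\}\,\nu_x(d\xi).
$$
Call $(\beta,c)$ *admissible* if $\inf_x\rho(\mu,x)\le1$ for every such $\mu$. Point masses and Jensen's inequality show that this implies $c\ge v$. Define
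$$
\mathcal V(\epsilon):=\inf\big\{\mathbb E_p[c+\epsilon/\beta]:\ (\beta,c)\text{ admissible}\big\}.
$$
The horizon does not appear in this formula. The models enter through their geometric mean, whose total mass is small when they disagree about the outcome of $x$. In this way the formula rewards informative decisions.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Then $V_T(\epsilon)\ge\mathcal V(\epsilon)$ for all $T$ and all $\epsilon>0$. For every $\delta>0$ there is $A$ such that*
$$
V_T(\epsilon)\le\mathcal V(\epsilon)+\delta\big(\mathcal V(\epsilon)-\mathbb E_pv+\sqrt\epsilon\big)
$$
*whenever $T\ge2$ and $A\ln T/T\le\epsilon\le1$. In particular, $V_T(\epsilon)\to\mathcal V(\epsilon)$ for each fixed $\epsilon\in(0,1]$.*

*Proof. Lower bound.* Fix a policy and a Borel function $\beta>0$, and put $c(\theta)=v(\theta)+J(\theta,\beta(\theta))/T$. Given $\mu$, let $Q(\cdot|x)$ have density proportional to the integrand of $\rho(\mu,x)$. By the definition of $J$,
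$$
\mathbb E_Q\sum_{t=1}^T\ln\rho(\mu,x_t)=\mathbb E_\mu\big[\beta(\theta)(\mathbb E_QY_T-Tc(\theta))-D(Q\|\theta)\big]\le0.
$$
So $(\beta,c)$ is admissible. Choosing $\beta$ nearly optimal in (2.2) gives $V_T\ge\mathcal V$.

*Reduction to finitely many models.* Let $(\beta_0,c)$ be admissible, with associated integral $\rho_0$. Fix $\kappa\in(0,1)$ and put $\beta=\min\{\beta_0,\sqrt\epsilon/\kappa\}$. The pair $(\beta,c)$ is again admissible. Indeed, let $a=\mathbb E_\mu[\beta/\beta_0]$ and $\mu'=a^{-1}(\beta/\beta_0)\mu$. A geometric mean of densities has mass at most one, so Hölder's inequality gives $\rho(\mu,x)\le\rho_0(\mu',x)^a$.

Parameters with $c(\theta)>1$ can be ignored, since every policy has average cost at most one. For the others, define
$$
\ell_\theta:=\ln f_\theta+(1-\kappa)\beta(\theta)(G-c(\theta)).
$$
This function is Lipschitz in the bounded vector $(\theta,\beta(\theta),c(\theta))$. We can therefore select $m\le(C_\kappa T)^{k+2}$ of these parameters so that every $\ell_\theta$ is uniformly within $1/T$ of a selected one.

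*The policy.* Choose
$$
0<\alpha\le\min\Big\{\frac1{2(K+1/\kappa)},\ \frac{\kappa e^{-2K}}4,\ \kappa^3\Big\}.
$$
In period $t$, give the selected parameters weights $\mu_t(\theta)\propto\exp\{\alpha\sum_{i<t}\ell_\theta(x_i,\xi_i)\}$. Choose $x_t$ with $\rho(\mu_t,x_t)\le e^{1/T}$. The function $\ln\rho$ is Lipschitz in these weights, uniformly in $x$. The choice can thus be made measurably from a finite list of decisions.

*Its guarantee.* Second-order bounds for the logarithmic moment generating function give
$$
\tfrac1\alpha\ln\mathbb E_\mu e^{\alpha\ell}\le\mathbb E_\mu\ell+\alpha\operatorname{Var}_\mu\ell,\qquad
\mathbb E_\mu\ln f+\tfrac12e^{-2K}\operatorname{Var}_\mu\ln f\le\ln\mathbb E_\mu f.
$$
Also $\operatorname{Var}_\mu\ell\le2\operatorname{Var}_\mu\ln f+2\epsilon/\kappa^2$. Hence, for every $(x,\xi)$,
$$
\tfrac1\alpha\ln\mathbb E_\mu e^{\alpha\ell}\le(1-\kappa)\,\mathbb E_\mu[\ln f+\beta(G-c)]+\kappa\ln\mathbb E_\mu f+2\kappa\epsilon.
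$$
By Hölder's inequality,
$$
\int(\mathbb E_\mu e^{\alpha\ell})^{1/\alpha}\,d\nu_x\le\rho(\mu,x)^{1-\kappa}e^{2\kappa\epsilon}.\tag{3.12}
$$

Let $\Phi_t=\big(m^{-1}\sum_\theta\exp\{\alpha\sum_{i\le t}\ell_\theta(x_i,\xi_i)\}\big)^{1/\alpha}$, where the outer sum is over the selected parameters. In the environment $\nu$, the conditional mean of $\Phi_t/\Phi_{t-1}$ is the left side of (3.12) at $(\mu_t,x_t)$. Thus $\mathbb E_\nu\Phi_T\le e^{1+2\kappa T\epsilon}$. For every $\theta$ with $c(\theta)\le1$,
$$
\mathbb E_\theta e^{(1-\kappa)\beta(\theta)(Y_T-Tc(\theta))}
=\mathbb E_\nu e^{\sum_t\ell_\theta(x_t,\xi_t)}
\le e\,m^{1/\alpha}\,\mathbb E_\nu\Phi_T\le e^{3\kappa T\epsilon},
$$
provided that $A$ is large enough in terms of $\kappa$. By (2.2), the worst-case average cost at $\theta$ is at most
$$
c(\theta)+\frac{1+3\kappa}{1-\kappa}\Big(\frac\epsilon{\beta_0(\theta)}+\kappa\sqrt\epsilon\Big).
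$$
Integrate, and use $\mathbb E_p[\epsilon/\beta_0]\le\mathbb E_p[c+\epsilon/\beta_0]-\mathbb E_pv$. Taking $\kappa$ small and minimizing over $(\beta_0,c)$ completes the proof. ∎

**Remark 3.2.** Testing a vector of guarantees against every weighting $\mu$ is the method of Blackwell [3] and of Aumann and Maschler [2]. Biasing the likelihood toward models with low optimal cost is due to Kumar and Becker [14], and appears in a Bayesian form in [23]. For constant $\beta$, the least constant $d$ that makes $(\beta,v+d)$ admissible is a KL version of the optimistic decision-estimation coefficient of [7], which builds on [8]. Those papers use such coefficients to bound regret in correct models. In Theorem 3.2, the same kind of expression gives the value of the robust problem with leading constant one.

### 3.5 Determination of the ambiguity set size

One might hope for a policy that is nearly optimal for all radii at once. This fails when exploration is needed. The proof uses the change of measure of [15], in the spirit of [6].

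**Proposition 3.3.** *Under Assumption 2.1, let $\theta$ be regular and let $\theta'\in\mathcal A(\theta)$. Suppose that $\chi:=\max_{R\ne R^*(\theta)}I_R(\theta,\theta')/\Delta_R(\theta)$ is finite. Every policy with $\mathbb E_\theta Y_T-Tv(\theta)\le\omega$, where $\omega\ge0$, satisfies*
$$
W(\theta')\ge T\big(v(\theta)-v(\theta')\big)\min\Big\{1,\frac{T\epsilon}{\chi(\omega+C)}\Big\}-C.
$$

*Proof.* Apply (3.4) and (3.5) with $Q=P_\theta$. They show that $D(P_\theta\|\theta')\le\chi(\omega+C)$. Let $q$ be the minimum in the statement. Consider the environment that follows $P_\theta$ throughout with probability $q$, and $P_{\theta'}$ otherwise. By convexity of the divergence it belongs to $\mathfrak M^{\theta'}$. Apply (2.3) to each of its two components. ∎

A policy with logarithmic nominal regret at $\theta$ thus has robust regret at least of order $T/\ln T$ at $\theta'$, already when $T\epsilon$ is constant. The optimal order in Theorem 3.1 is $\sqrt T$.

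Suppose next that $p$ has atoms at $\theta$ and $\theta'$, and take radii $1/T\le\epsilon_1\ll\epsilon_2\ll1$. A policy of optimal order for $\epsilon_1$ has $\omega=O(T\sqrt{\epsilon_1})$. Its robust regret at radius $\epsilon_2$ is then at least of order $T\min\{1,\epsilon_2/\sqrt{\epsilon_1}\}$, which is much larger than $T\sqrt{\epsilon_2}$. In such problems, no data-driven rule for selecting the radius attains the optimal order at both radii.

## 4 Examples

### 4.1 A product of unknown profitability

In each period a firm either offers a product or does not. Offering it earns an observed profit with law $N(\theta,\varsigma^2)$, where $\theta\in[-1,1]$. Otherwise the firm earns nothing and learns nothing. Under $p$, let the sign of $\theta$ be positive with probability $q\in(0,1)$, independently of $|\theta|$. The law of $|\theta|$ may be any law without an atom at zero.

For $\theta>0$ we have $v=-\theta$, $\sigma=\varsigma$ and $\Gamma_b=0$. For $\theta=-d<0$ we have $v=\sigma=0$ and $\mathcal A(\theta)=(0,1]$, so
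$$
\Gamma_b(-d)=d\sup_{0<y\le1}\frac{2\varsigma^2\,y\,b(y)}{(d+y)^2}\ge\frac{\varsigma^2b(d)}2.
$$
Equality holds when $b$ is constant on $(0,1]$. On negative parameters we can let $b\to\infty$. It remains to minimize $q/b+b\varsigma^2/2$, and Theorem 3.1 gives
$$
V_T(\epsilon)=-\mathbb E_p[\theta_+]+(1+o(1))\,\varsigma\sqrt{2q\epsilon}.
$$
A firm that knew $\theta$ would pay $q\varsigma\sqrt{2\epsilon}$ for robustness, to first order. Having to learn $\theta$ is therefore equivalent to multiplying the radius by $1/q$, whatever the law of $|\theta|$.

### 4.2 Convex costs with exogenous data

Under Assumption 3.1, suppose that $\mathcal X$ and $G(\cdot,\xi)$ are convex and that $P_\theta$ does not depend on $x$. A newsvendor with bounded, fully observed demand is an example. Point masses show that admissibility requires
$$
c(\theta)\ge\inf_x\beta(\theta)^{-1}\ln\mathbb E_\theta e^{\beta(\theta)G(x,\xi)}.
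$$
This condition is also sufficient. Take nearly minimizing decisions $x_\theta$, set $x=\mathbb E_\mu[\beta x_\theta]/\mathbb E_\mu[\beta]$, and apply convexity followed by Hölder's inequality. Hence
$$
\mathcal V(\epsilon)=\mathbb E_p\Big[\inf_x\sup_{D_{KL}(Q\|P_\theta)\le\epsilon}\mathbb E_Q[G(x,\xi)]\Big].
$$
This is (1.2) with the minimization moved inside the posterior average. In this setting, not knowing $\theta$ costs nothing in the long run.

## 5 Conclusions and Future Work

We have determined the sharp cost of learning in multi-stage Bayesian-DRO. For communicating MDPs and small radii, it is given by one convex program that allocates exploration and protection across parameters. For repeated decisions from a general set, it is given by a one-period formula based on geometric means of the models.

Several questions remain open. Theorem 3.1 excludes priors that give positive mass to ties between classes. It also excludes the range $T\epsilon\to0$, which contains the transition to the logarithmic theory and to its Bayesian counterpart [13]. Our policies use the horizon, and we make no claim about their computational efficiency. Finally, imposing the radius separately in every period gives a smaller ambiguity set. Our upper bounds apply to that set, but our lower bounds need not.
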